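\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{One Orbit and One Count: A Short Proof of the\\
Generalization Bound for Deep Networks with Sobolev Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Very deep neural networks approximate smooth functions with few parameters, but their weights cannot be assumed bounded, which complicates the analysis of learning. Yang and He proved that, for a target in $W^{n,\infty}([0,1]^d)$ and an $H^k$ loss with $k=0,1,2$, a deep narrow network with $W$ parameters trained on $M$ samples has generalization error
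$\cO\big((W/(\log W)^2)^{-4(n-k)/d}+W^2\log M/M\big)$.
We give a short proof from first principles, including the approximation estimates that their argument quotes. The approximation error is bounded by storing Taylor coefficients along orbits of the tent map. The sample error is bounded by one count of polynomial signs and one symmetrization. The three losses are treated together, and no covering number or pseudo-dimension is needed. The resulting sample term is slightly smaller than the original one.
\end{abstract}

\section{Introduction}\label{intro}

Sobolev training \cite{czarnecki} fits a neural network (NN) to derivatives of a target function as well as to its values. Yang and He \cite{YH} asked how a budget of $W$ parameters should be spent in this setting. They compared wider networks, which have few layers, with deeper networks (DeNNs), which have logarithmic width. Their main result \cite[Theorem~3.2]{YH} bounds the generalization error of DeNNs. Its approximation term has twice the classical exponent, a phenomenon called super-convergence, and its sample term is quadratic in $W$.

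The proof in \cite{YH} draws on two lines of research. The first is super-convergent approximation, which uses bit extraction \cite{BMM}. It was developed for $L^p$ errors in \cite{Y18,YZ,LSYZ,Siegel} and for errors in derivatives in \cite{YYX,YWYX}; see \cite{YH25} for general activations. The second is the estimation of pseudo-dimension by partitioning the parameter space layer by layer \cite{BMM,BHLM}, extended to derivatives of networks in \cite{YYX,YWYX}. Pseudo-dimensions are converted into covering numbers \cite{AB}, which enter a deviation inequality for least squares \cite[Theorem~11.4]{GKKW}. Later analyses of losses with derivatives \cite{LMXY,TFZZ,YZZLL} also use layerwise partitions or empirical covering numbers.

In this paper, we prove the theorem without using any of these results. Table~\ref{compare} shows what replaces each step.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.15\textwidth}p{0.43\textwidth}p{0.32\textwidth}}
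\toprule
Step & Proof in \cite{YH} & Present proof\\
\midrule
Approximation & Three quoted theorems, one for each $k$ & One construction\newline (Proposition~\ref{approx})\\[3pt]
Capacity & Pseudo-dimension bounds for $\phi$, $\partial_i\phi$ and $\Delta\phi$, followed by covering numbers & One sign count for the loss\newline (Lemmas~\ref{signs} and~\ref{count})\\[3pt]
Rate $1/M$ & A quoted deviation inequality, applied to each term of the loss & One symmetrization\newline (Lemma~\ref{swap})\\
\bottomrule
\end{tabular}
\caption{The two proofs. Everything in the last column is proved in this paper.}\label{compare}
\end{table}

The simplifications, and the earlier ideas behind them, are the following.

$\bullet$ We replace bit extraction by one formula, Eq.~\eqref{lookup}, which never decodes a digit. That a chaotic orbit can follow any list of numbers is classical, and Piantadosi \cite{Pian} used it to fit data with a single parameter. Storing a block of data in one weight is the idea of \cite{BMM,Y18,LSYZ}. The closest construction is that of Vardi, Yehudai and Shamir \cite{VYS}, who use the tent map to extract the bits of such a weight. Here the orbit point itself is the output.

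$\bullet$ We obtain all three approximation results from one function $Q\circ\Psi$, where $\Psi$ is a ReLU network and $Q$ is a fixed polynomial. Local polynomials glued over shifted grids come from \cite{Y17,Y18,YZ,YYX}, and a ReLU network followed by a polynomial stage is the design of \cite{YWYX} for $k=2$. We observe that the cases $k=0,1$ then follow from a crude Lipschitz bound on $\Psi$.

$\bullet$ We count the level sets of the loss directly, listing all activation patterns at once as Goldberg and Jerrum \cite{GJ} did. This is wasteful for wide networks but sufficient for DeNNs, and no formula for a derivative of a network is required. The count gives the rate $1/M$ through Vapnik's reduction to level sets \cite{Vapnik} and offset symmetrization \cite{LRS,ZH}.

\subsection{Organization of the paper}
Section~\ref{prelim} fixes notation. Section~\ref{main} states the theorem and outlines the argument, and Section~\ref{concl} discusses its scope. The complete proof is in Appendices~\ref{appA}--\ref{appC}.

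\section{Preliminaries}\label{prelim}

\subsection{Neural networks}\label{nn}

\textbf{1}. We use the usual multi-index notation $|\alpha|$, $x^\alpha$, $D^\alpha$. The relation $a\asymp b$ means $a=\cO(b)$ and $b=\cO(a)$.

\textbf{2}. Let $\sigma_1(t)=\sigma(t)=\max\{0,t\}$ and $\sigma_2(t)=\sigma(t)^2$. A $\sigma_i$-NN is a fully connected network with an affine output layer, in which each hidden neuron has an activation $\sigma_j$ with $j\le i$. Its depth is the number of hidden layers, and its width is the size of the largest one. Its \emph{architecture} consists of the layer sizes and the choice of activations.

\textbf{3}. Composing networks adds their depths, and running them in parallel adds their widths. Two neurons carry a number through a layer, since $t=\sigma(t)-\sigma(-t)$. We can therefore keep an input or a running sum at constant cost in width. For example, a continuous piecewise linear function on $\R$ with $p$ breakpoints has the form $c+c't+\sum_{i=1}^pc_i\sigma(t-t_i)$. Adding $q$ terms per layer realizes it as a $\sigma_1$-NN of width $q+4$ and depth $\lceil p/q\rceil$.

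\textbf{4}. Fix an architecture, with parameters $\theta$ and output $\phi(x;\theta)$. A \emph{pattern} $\pi$ assigns $\pi_\nu\in\{0,1\}$ to each hidden neuron $\nu$. Replace the activation $\sigma_j(t)$ of each $\nu$ by $\pi_\nu t^j$. The input of $\nu$ and the output of the network then become polynomials in $(x,\theta)$, denoted by $y_{\pi,\nu}$ and $\phi_\pi$. The \emph{true pattern} at $(x,\theta)$ marks the neurons of the original network whose input is positive. For this pattern, $\phi(x;\theta)=\phi_\pi(x;\theta)$. Moreover,
\begin{equation}\label{pattern}
\text{the bits }\one[y_{\pi,\nu}(x;\theta)>0],\text{ over all }\pi\text{ and }\nu,\text{ determine the true pattern.}
\end{equation}
Indeed, if $\pi$ agrees with the true pattern before some layer, then the $y_{\pi,\nu}$ are the true inputs of that layer, so the pattern can be read off inductively.

\subsection{Sobolev spaces and derivatives of networks}\label{sob}

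Let $\Omega=[0,1]^d$ and $\|f\|_{W^{n,\infty}}=\max_{|\alpha|\le n}\|D^\alpha f\|_{L^\infty(\Omega)}$. For $n\ge1$, the space $W^{n,\infty}(\Omega)$ consists of the $C^{n-1}$ functions whose derivatives of order $n-1$ are Lipschitz. On a cube, the $W^{1,\infty}$ norm is equivalent to $\|u\|_{\Lip}=\sup|u|+\Lip(u)$, which satisfies
\begin{equation}\label{lip}
\|uv\|_{\Lip}\le\|u\|_{\Lip}\|v\|_{\Lip},\qquad
\|u\circ v\|_{\Lip}\le\|u\|_{\Lip}\,(1+\Lip(v)).
\end{equation}

The empirical loss needs derivatives of a network at individual points. As in \cite[Appendix~C]{YH}, they are computed by the chain rule with $\sigma'(t)=\one[t>0]$. That is, $D^\alpha\phi(x;\theta)$ means $D_x^\alpha\phi_\pi(x;\theta)$, where $\pi$ is the true pattern. For fixed $\theta$ this is the classical derivative almost everywhere. To see this, note that by \eqref{pattern} the true pattern is locally constant outside the zero sets of finitely many nonzero polynomials in $x$.

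\section{Generalization Error in $H^k$ Loss Functions}\label{main}

\subsection{Notations in Sobolev training}

We use the hypothesis spaces of \cite{YH}. Given $C_1,C_2>0$ and $L\in\N_+$, put $L'=C_2L\log L$ if $k=0,1$, and $L'=10(L+1)\log_2(4L)$ if $k=2$. The space $\cF_{B,k}$ consists of the networks $\phi$ with
\[
\text{width}\le N:=\lfloor C_1\log L\rfloor,\qquad
\text{depth}\le\Lambda:=\lfloor L'\rfloor,\qquad
\|\phi\|_{W^{k,\infty}}\le B.
\]
For $k=0,1$ they are $\sigma_1$-NNs. For $k=2$ they may also use $\sigma_2$ in their last $6\log L'$ layers. The weights are unrestricted. We assume $N,\Lambda\ge1$, so that such networks exist, and write $\Theta_k$ for the set of their parameters, each with its architecture.

The largest architecture has $U=N\Lambda$ neurons and $W\asymp L(\log L)^3$ parameters. Hence
\begin{equation}\label{sizes}
L\log L\asymp\frac{W}{(\log W)^2},\qquad U\asymp\frac{W}{\log W}.
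\end{equation}

For a target $f$ and $\phi=\phi(\cdot\,;\theta)$, the losses $h_k(x;\theta)$ are
\[
h_0=|f-\phi|^2,\qquad h_1=h_0+|\nabla(f-\phi)|^2,\qquad h_2=h_0+|\Delta(f-\phi)|^2.
\]
Let $X=(x_1,\dots,x_M)$ consist of independent uniform points of $\Omega$, and set
\[
\cR_{D,k}(\theta)=\int_\Omega h_k(x;\theta)\,dx,\qquad
\cR_{S,k}(\theta)=\frac1M\sum_{i=1}^Mh_k(x_i;\theta).
\]
The trained parameter $\theta_{S,k}$ is any minimizer of $\cR_{S,k}$ over $\Theta_k$, chosen measurably in $X$. Since the infimum need not be attained, we also allow any choice that comes within $1/M$ of it.

\subsection{Main results}

\begin{theorem}\label{thm}
Let $d,n\in\N_+$, $k\in\{0,1,2\}$, $n>k$, $B\ge1$ and $C_1,C_2>0$. There is a constant $C$, depending only on these numbers, such that for all $L$, $M$ and all $f$ with $\|f\|_{W^{n,\infty}}\le1$,
\begin{equation}\label{ours}
\E\,\cR_{D,k}(\theta_{S,k})\le C\left[\left(\frac{W}{(\log W)^2}\right)^{-\frac{4(n-k)}d}+\frac WM\left(\frac W{\log W}+\log M\right)\right].
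\end{equation}
In particular, after enlarging $C$, for $M\ge2$,
\begin{equation}\label{theirs}
\E\,\cR_{D,k}(\theta_{S,k})\le C\left[\left(\frac{W}{(\log W)^2}\right)^{-\frac{4(n-k)}d}+\frac{W^2}M\log M\right].
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{theirs} is \cite[Theorem~3.2]{YH}, with three implicit conventions written out. The width bound is absent from the displayed definition of $\cF_{B,2}$ there, but is stated in \cite[Remark~3.3]{YH}. The condition $B\ge1$ appears in \cite[Proposition~A.1]{YH}, and $f\equiv1$ shows that it is necessary. The condition $M\ge2$ keeps the sample term of \eqref{theirs} from vanishing. In \cite{YH} the values of $B,C_1,C_2$ are supplied by the quoted approximation theorems. Here every $B\ge1$ and all $C_1,C_2>0$ are allowed.
\end{remark}

Balancing the two terms gives the rate of \cite[Corollary~3.5]{YH} with an explicit logarithm.

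\begin{corollary}
In the setting of Theorem~\ref{thm}, let $M$ be large and choose $L$ so that $L\log L\asymp(M/(\log M)^3)^{d/(4(n-k)+2d)}$. Then
\[
\E\,\cR_{D,k}(\theta_{S,k})\le C\left(\frac{(\log M)^3}M\right)^{\frac{2(n-k)}{2(n-k)+d}}.
\]
\end{corollary}

\begin{proof}
Here $\log L\asymp\log M$. The two terms of \eqref{ours} therefore have orders $(L\log L)^{-4(n-k)/d}$ and $(L\log L)^2(\log M)^3/M$.
\end{proof}

\subsection{Proof sketch of Theorem~\ref{thm}}

$\bullet$ First, Taylor polynomials on a grid of mesh $1/K$ approximate $f$ to order $K^{k-n}$ in $W^{k,\infty}$. Each list of coefficients is followed closely by an orbit of the tent map, and we store every $m$-th point of that orbit. At width $\cO(q)$, fetching a stored point takes $\cO(K^d/(mq))$ layers, and running the orbit onward takes $\cO(m\log K)$ layers. With $q\asymp\log L$ and $m\asymp L$ we can afford $K^d\asymp(L\log L)^2$. This gives the first term of \eqref{ours}.

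$\bullet$ Second, for each of the at most $2^U$ patterns the loss is a polynomial in $\theta$, whichever derivatives it contains. Counting the signs of all these polynomials together shows that $2M$ tests of the form $h_k(x;\theta)>t$ have at most $\Pi=e^{7W(U+\log M)}$ joint outcomes.

$\bullet$ Finally, comparison with a random threshold $t$ makes the loss binary. Swapping the sample with an independent copy then bounds the expected risk by twice the expected empirical risk plus $\cO(\log\Pi/M)$. This gives the second term.

\section{Conclusions and Future Works}\label{concl}

The generalization bound for DeNNs follows from five elementary lemmas and one explicit approximant. The proof is short because these networks are narrow. Neither our storage scheme nor our count is sharp in the width, and at logarithmic width this costs nothing in \eqref{theirs}. For the same reason, the argument does not recover the separate estimate for arbitrary width in \cite[Proposition~3.7]{YH}. We leave open whether that estimate has an equally short self-contained proof.

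\appendix

\section{Approximation Results for DeNNs}\label{appA}

In this appendix, implied constants depend only on $n$ and $d$ unless stated otherwise. The tent map $\tau(t)=1-|2t-1|$ on $[0,1]$ is a $\sigma_1$-NN with two neurons. By induction, its $p$-fold iterate is the sawtooth function of \cite{Tel},
\begin{equation}\label{tent}
\tau_p(t)=\dist(2^pt,2\Z),\qquad t\in[0,1],\quad p\ge0.
\end{equation}
We use it to store numbers, to square them, and to locate a point in a grid.

\begin{lemma}\label{fit}
Let $T,m,q,b\in\N_+$ and $a_0,\dots,a_{T-1}\in[0,1]$. There is a $\sigma_1$-NN $A:\R\to[0,1]$ of width $\cO(q)$ and depth $\cO(T/(mq)+mb)$ such that $\Lip(A)\le4^{mb}$ and $|A(i)-a_i|\le2^{-b}$ for $i=0,\dots,T-1$.
\end{lemma}

\begin{proof}
Pad the list with fewer than $m$ zeros so that $m$ divides $T$. By \eqref{tent}, $\tau_b$ maps each closed dyadic subinterval of $[0,1]$ of length $2^{-b}$ onto $[0,1]$. Starting from $w_{T-1}=a_{T-1}$ and working backwards, we can thus choose $w_i\in[0,1]$ with
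\[
|w_i-a_i|\le2^{-b},\qquad \tau_b(w_i)=w_{i+1}.
\]
For $0\le j<T/m$, put $u(t)=w_{jm}$ and $v(t)=t-jm$ on $[jm,jm+m-1]$. Extend $u$ and $v$ continuously, making them affine between these intervals and constant on the two remaining half-lines. Each has at most $2T/m$ breakpoints. By item~3 of Section~\ref{nn}, each is a $\sigma_1$-NN of width $\cO(q)$ and depth $\lceil2T/(mq)\rceil$. Define
\begin{equation}\label{lookup}
A(t)=\sum_{r=0}^{m-1}\sigma\big(\tau_{br}(u(t))-|v(t)-r|\big).
\end{equation}
Iterating $\tau$ while carrying $v(t)$ and the running sum computes $A$ in $\cO(mb)$ further layers of width $\cO(1)$.

At $t=jm+r$ with $0\le r<m$, all terms but the $r$-th vanish, so $A(t)=\tau_{br}(w_{jm})=w_{jm+r}$. For every real $t$ we have $0\le A(t)\le\sum_{r\in\Z}\sigma(1-|v(t)-r|)=1$. Finally, $\Lip(u)\le1$ and $\Lip(v)\le m$ give $\Lip(A)\le m(2^{mb}+m)\le4^{mb}$.
\end{proof}

The next lemma rests on Yarotsky's squaring network \cite{Y17}, whose derivative was estimated in \cite{GKP}.

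\begin{lemma}\label{poly}
Every polynomial $Q$ on a cube is a $\sigma_2$-NN. Moreover, for each $p\in\N_+$ there is a $\sigma_1$-NN $Q_p$ of width $\cO(1)$ and depth $\cO(p)$ with $\|Q-Q_p\|_{\Lip}=\cO(2^{-p})$. The constants depend only on $Q$ and the cube.
\end{lemma}

\begin{proof}
Both claims hold for the coordinates and are preserved by affine combinations. Since $4uv=(u+v)^2-(u-v)^2$, it suffices to pass from $Q$ to $Q^2$. For the first claim, use $t^2=\sigma_2(t)+\sigma_2(-t)$.

For the second, note that $\psi(t)=t(1-t)$ satisfies $4\psi=\tau+\psi\circ\tau$ on $[0,1]$. Iterating this identity gives
\[
\gamma_p(t):=t-\sum_{i=1}^p4^{-i}\tau_i(t)=t^2+4^{-p}\psi(\tau_p(t)).
\]
The function $\gamma_p$ is a $\sigma_1$-NN of width $\cO(1)$ and depth $p$, and the last term has norm $\cO(2^{-p})$. Choose $R>0$ bounding $|Q_p|$ for all $p$. Then $R^2\gamma_p(|Q_p|/R)$ is a network of the required size. By \eqref{lip}, both $R^2\gamma_p(|Q_p|/R)-Q_p^2$ and $Q_p^2-Q^2=(Q_p-Q)(Q_p+Q)$ have norm $\cO(2^{-p})$.
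\end{proof}

\begin{proposition}\label{approx}
Let $k\in\{0,1,2\}$, $n>k$ and $\|f\|_{W^{n,\infty}}\le1$. For all integers $K\ge2$ and $m,q\ge1$, there is a network $\phi$ of width $\cO(q)$ and depth $\cO(K^d/(mq)+m\log K)$ such that
\[
\|\phi\|_{W^{k,\infty}}\le1,\qquad \|f-\phi\|_{W^{k,\infty}}=\cO(K^{k-n}).
\]
For $k\le1$ it is a $\sigma_1$-NN. For $k=2$ it uses $\sigma_2$ only in its last $\cO(1)$ layers.
\end{proposition}

\begin{proof}
\emph{Step 1: a piecewise polynomial close to $f$.}
The polynomial $S(t)=3t^2-2t^3$ satisfies $S(t)+S(1-t)=1$ and $S(0)=S'(0)=S'(1)=0$. Hence the functions
\[
\rho_j(x)=\prod_{i=1}^dS\big(\sigma(1-|Kx_i-j_i|)\big),\qquad j\in\{0,\dots,K\}^d,
\]
belong to $W^{2,\infty}$ and sum to $1$ on $\Omega$. Each $\rho_j$ vanishes unless $|Kx-j|_\infty<1$, and $D^\beta\rho_j=\cO(K^{|\beta|})$ for $|\beta|\le2$.

Write the Taylor polynomial of degree $n-1$ of $f$ at $j/K$ as $\sum_{|\alpha|<n}c_{j,\alpha}x^\alpha$. Its coefficients are bounded by a constant $R=R(n,d)$. Number the grid points by the linear map $\iota(j)=\sum_i(K+1)^{i-1}j_i$. For each $\alpha$, apply Lemma~\ref{fit} to $a_{\iota(j)}=(1+c_{j,\alpha}/R)/2$, with $T=(K+1)^d$ and $b=\lceil n\log_2K\rceil$. Call the resulting network $A_\alpha$, and set
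\[
P_j(x)=R\sum_{|\alpha|<n}\big(2A_\alpha(\iota(j))-1\big)x^\alpha,\qquad g=\sum_j\rho_jP_j.
\]
The coefficients of $P_j$ are within $2RK^{-n}$ of the $c_{j,\alpha}$. By Taylor's formula, $D^\beta(f-P_j)=\cO(K^{|\beta|-n})$ on the support of $\rho_j$ in $\Omega$, for $|\beta|\le k$. Almost every point lies in at most $2^d$ supports. The Leibniz rule applied to $f-g=\sum_j\rho_j(f-P_j)$ therefore gives
\begin{equation}\label{taylor}
\|f-g\|_{W^{k,\infty}}=\cO(K^{k-n}).
\end{equation}

\emph{Step 2: $g$ is a fixed polynomial of a $\sigma_1$-NN.}
Let $\delta(t)=\dist(t,4\Z)$. If $2^{l+1}\ge K+5$, then \eqref{tent} gives $\delta(t)=2\tau_l(2^{-l-1}(t+4))$ on $[-3,K+1]$. On this interval $\delta$ is thus a $\sigma_1$-NN of width $\cO(1)$ and depth $\cO(\log K)$. For $s\in\{0,1,2,3\}^d$, define $\lambda_s,J_s:\Omega\to\R^d$ by
\[
\lambda_{s,i}(x)=\sigma\big(1-\delta(Kx_i-s_i)\big),\qquad
J_{s,i}(x)=Kx_i+1-\delta(Kx_i-s_i+1).
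\]
The second formula makes a staircase from a triangle wave, as in \cite{SYZ}.

Fix $x$ and $s$. At most one $j\in s+4\Z^d$ satisfies $|Kx-j|_\infty<1$. If there is none, some $\lambda_{s,i}(x)$ vanishes. If there is one, it lies in $\{0,\dots,K\}^d$, and
\[
\delta(Kx_i-s_i)=|Kx_i-j_i|,\qquad \delta(Kx_i-s_i+1)=Kx_i-j_i+1.
\]
In that case $\prod_iS(\lambda_{s,i}(x))=\rho_j(x)$ and $J_s(x)=j$. Grouping the terms of $g$ by $j$ modulo $4$ yields, at every $x\in\Omega$,
\[
g(x)=R\sum_s\ \prod_{i=1}^dS(\lambda_{s,i}(x))\sum_{|\alpha|<n}\Big(2A_\alpha\big(\iota(J_s(x))\big)-1\Big)x^\alpha=Q(\Psi(x)).
\]
Here $\Psi(x)$ lists the $\cO(1)$ numbers $x_i$, $\lambda_{s,i}(x)$ and $A_\alpha(\iota(J_s(x)))$, all of which lie in $[0,1]$. The polynomial $Q$ depends only on $n$ and $d$. By Lemma~\ref{fit}, $\Psi$ is a $\sigma_1$-NN of width $\cO(q)$ and depth $\cO(K^d/(mq)+m\log K)$, and $\Lip(\Psi)=\cO(K^d4^{mb})$.

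\emph{Step 3: the network.}
We apply Lemma~\ref{poly} to $Q$ on the unit cube. For $k=2$, take $\phi_0=Q\circ\Psi=g$. For $k\le1$, take $\phi_0=Q_p\circ\Psi$ with $p=2mb+\lceil(n+d)\log_2K\rceil=\cO(m\log K)$. Then \eqref{lip} gives
\[
\|g-\phi_0\|_{\Lip}=\|(Q-Q_p)\circ\Psi\|_{\Lip}=\cO(2^{-p}K^d4^{mb})=\cO(K^{-n}).
\]
In both cases $\phi_0$ has the required architecture, and $\eta:=\|f-\phi_0\|_{W^{k,\infty}}=\cO(K^{k-n})$ by \eqref{taylor}. The network $\phi=\phi_0/(1+\eta)$ has $W^{k,\infty}$ norm at most $1$. Since $\phi_0-\phi=\eta\phi$, it is within $2\eta$ of $f$.
\end{proof}

\section{Lemmas Related to the Sample Error}\label{appB}

We need only a weak form of Warren's bound \cite{Warren}. It has a short proof by a perturbation that is standard in real algebraic geometry \cite{BPR}.

\begin{lemma}\label{signs}
Let $p_1,\dots,p_s$ be real polynomials on $\R^W$ of degree at most $\kappa$. The vector $(\one[p_i(\theta)>0])_{i\le s}$ takes at most $(2s\kappa+1)^W$ values.
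\end{lemma}

\begin{proof}
Choose one witness $\theta$ for each value. Subtract a small positive constant from every $p_i$, so that the witnesses keep their vectors and no $p_i$ vanishes at a witness. Put $r=2s\kappa+1$ and
\[
F(\theta)=\prod_{i=1}^sp_i(\theta)^2-\varepsilon\sum_{j=1}^W\theta_j^{r+1},
\]
where $\varepsilon>0$ is so small that $F>0$ at all witnesses. For each witness, consider the open set where all $p_i$ have the same strict signs as they do there. On its boundary $F\le0$, and $F\to-\infty$ at infinity, so $F$ has a local maximum in this set. The sets are disjoint. We obtain a finite set $Y$ of critical points of $F$, one for each witness.

On $Y$, the equation $\partial_jF=0$ expresses $\theta_j^r$ as a polynomial of total degree less than $r$. Each such substitution lowers the degree of a monomial. Hence every polynomial agrees on $Y$ with a linear combination of the $r^W$ monomials whose exponents are all less than $r$. Polynomials realize every function on a finite set, so $|Y|\le r^W$.
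\end{proof}

For $z=(x,t)\in\Omega\times\R$, define $\chi(z;\theta)=\one[h_k(x;\theta)>t]$. Let $\Pi$ be the maximum, over all $z_1,\dots,z_{2M}$, of the number of vectors $(\chi(z_i;\theta))_{i\le2M}$ with $\theta\in\Theta_k$.

\begin{lemma}\label{count}
We have $\log\Pi\le7W(U+\log M)$.
\end{lemma}

\begin{proof}
Fix the points $z_i=(x_i,t_i)$ and an architecture. Let $h_{k,\pi}$ be the loss with $\phi_\pi$ in place of $\phi$. Consider the polynomials in $\theta$
\[
y_{\pi,\nu}(x_i;\theta)\quad\text{and}\quad h_{k,\pi}(x_i;\theta)-t_i,\qquad\text{for all }i,\ \pi,\ \nu.
\]
By \eqref{pattern}, knowing which of them are positive determines the true pattern at each $x_i$, and hence each $\chi(z_i;\theta)$.

There are at most $2M\cdot2^U(U+1)\le2M\cdot4^U$ of these polynomials, in at most $W$ variables. A hidden layer raises the degree in $\theta$ from $\kappa$ to at most $2\kappa+1$, so $\phi_\pi$ has degree less than $2^{\Lambda+1}$. Differentiation in $x$ does not raise this degree. All the listed polynomials thus have degree at most $2^{U+2}$, and Lemma~\ref{signs} allows at most $(17M\cdot8^U)^W$ vectors.

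There are at most $3^U$ architectures, since each of the $U$ positions is empty or holds $\sigma_1$ or $\sigma_2$. Therefore $\Pi\le3^U(17M\cdot8^U)^W\le(408^UM)^W$, and $\log408<7$.
\end{proof}

Put $G=(1+d^2)(B+1)^2$. For every $\theta\in\Theta_k$, the loss $h_k(\cdot\,;\theta)$ is nonnegative everywhere and, by Section~\ref{sob}, at most $G$ almost everywhere. The following form of offset symmetrization \cite{LRS,ZH} uses nothing else about the loss.

\begin{lemma}\label{swap}
Every measurable estimator $\hat\theta=\hat\theta(X)\in\Theta_k$ satisfies
\[
\E\,\cR_{D,k}(\hat\theta)\le2\,\E\,\cR_{S,k}(\hat\theta)+\frac{3G\log\Pi}M.
\]
\end{lemma}

\begin{proof}
Extend the sample to $2M$ independent uniform points $z_i=(x_i,t_i)$ and $z_i'=(x_i',t_i')$ of $\Omega\times[0,G]$, and set
\[
Z=\sum_{i=1}^M\big[\chi(z_i';\hat\theta)-2\chi(z_i;\hat\theta)\big].
\]
Given $X$, the mean of $\chi(z_i';\hat\theta)$ is $\cR_{D,k}(\hat\theta)/G$, and the mean of $\chi(z_i;\hat\theta)$ is at most $h_k(x_i;\hat\theta)/G$. It therefore suffices to prove $\E Z\le3\log\Pi$.

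Exchange $z_i$ and $z_i'$ with probability $1/2$, independently for each $i$. Let $\tilde Z$ be the value of $Z$ computed from the exchanged points, with $\hat\theta$ recomputed. It has the same law as $Z$. Condition on the points before the exchange, and let $V$ be the set of vectors $(a_i,a_i')_{i\le M}=(\chi(z_i;\theta),\chi(z_i';\theta))_{i\le M}$ with $\theta\in\Theta_k$. Then $|V|\le\Pi$ and
\[
(3/2)^{\tilde Z}\le\sum_{(a,a')\in V}\ \prod_{i=1}^M(3/2)^{\xi_i},
\]
where $\xi_i=a_i-2a_i'$ if the $i$-th pair is exchanged, and $\xi_i=a_i'-2a_i$ otherwise. For fixed $(a,a')$ the factors are independent. According as $a_i+a_i'$ is $0$, $1$ or $2$, the $i$-th factor has mean
\[
1,\qquad \frac12\Big(\frac32+\frac49\Big)=\frac{35}{36},\qquad\text{or}\qquad\frac23.
\]
Hence $\E(3/2)^Z\le\Pi$. Jensen's inequality gives $\E Z\le\log\Pi/\log(3/2)\le3\log\Pi$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{appC}

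\begin{proof}
We first find a deterministic $\theta^*\in\Theta_k$ with
\begin{equation}\label{star}
\cR_{D,k}(\theta^*)\le C(L\log L)^{-4(n-k)/d}.
\end{equation}
For $\varepsilon\in(0,1)$, apply Proposition~\ref{approx} with
\[
q=\lceil\varepsilon\log L\rceil,\qquad m=\lceil\varepsilon L\rceil,\qquad
K=\big\lceil\varepsilon^{3/d}(L\log L)^{2/d}\big\rceil.
\]
Suppose $L$ is so large that the three numbers being rounded are at least $2$. The network $\phi$ then has width $\cO(\varepsilon\log L)$ and depth $\cO(\varepsilon L\log L)$, with constants depending only on $n$ and $d$. Fix $\varepsilon$ so small that these are at most $C_1\log L$ and $L'$. Only the last $\cO(1)$ layers can contain $\sigma_2$, and only when $k=2$. Hence $\phi\in\cF_{B,k}$ for all $L\ge L_0(n,d,C_1,C_2)$. Its risk is at most
\[
(1+d^2)\|f-\phi\|_{W^{k,\infty}}^2=\cO(K^{-2(n-k)}),
\]
which proves \eqref{star} for these $L$. For the finitely many $L<L_0$, take the zero network and enlarge $C$.

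By the definition of $\theta_{S,k}$,
\[
\E\,\cR_{S,k}(\theta_{S,k})\le\E\,\cR_{S,k}(\theta^*)+\frac1M=\cR_{D,k}(\theta^*)+\frac1M.
\]
Lemmas~\ref{count} and~\ref{swap} now give
\[
\E\,\cR_{D,k}(\theta_{S,k})\le2\,\cR_{D,k}(\theta^*)+\frac{2+21\,G\,W(U+\log M)}M.
\]
Together with \eqref{star} and \eqref{sizes}, this is \eqref{ours}. For $M\ge2$ we have $W/\log W+\log M=\cO(W\log M)$, and \eqref{theirs} follows.
\end{proof}

\end{document}
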